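# From peptides to proteins: joint efficiency of augmented doubly robust post-imputation inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mass spectrometry measures peptides, but conclusions are usually drawn about proteins and pathways. The augmented doubly robust estimator of Moon, Du, Lei and Roeder imputes each peptide from the others, which lowers the asymptotic variance of each peptide-level coefficient. We ask whether it also lowers the variance of a weighted sum of these coefficients. With best linear imputation it never raises it, for any covariance matrix, weights and propensity scores, and we express the gain as an exact sum of squares. This covers the original estimator for Gaussian data. The true conditional mean behaves differently in general. For $m$ peptides observed at rate $\delta$, it is guaranteed to do no harm if and only if $(m-1)(1-\delta)\le1$. In the worst case it multiplies the variance due to missingness by $(1+o(1))\sqrt{m\delta(1-\delta)/(2\pi)}$. For some distributions, every imputer with a substantial peptide-level gain suffers an inflation of this order. We also give a procedure that uses a flexible imputer and keeps a protein-level guarantee.

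**Keywords:** proteomic data, post-imputation inference, double robustness, protein-level inference, leave-one-out prediction.

## 1. Introduction

A proteomic experiment records the abundances of peptides, and many of the entries are missing. The scientific question is usually about something larger, such as a protein, a complex or a pathway. A simple way to address it is to estimate an effect for each peptide and average the effects over the relevant set. The precision of this average depends on the covariances of the peptide-level estimates as well as on their variances.

Moon, Du, Lei and Roeder (2024) estimate peptide-level effects by regressing doubly robust pseudo-outcomes on low-dimensional covariates. Their estimator $\hat\beta_{UW}$ imputes each peptide from the covariates and all other observed peptides. Their Theorem 2.4 shows that, for any one peptide, it is asymptotically at least as precise as the estimator $\hat\beta_W$ that imputes from the covariates alone.

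In this construction each peptide is both an outcome and a predictor. The loss of one entry therefore changes the pseudo-outcomes of all the other peptides in that sample. To see the effect, take two standardized Gaussian peptides with correlation $\rho>0$, each observed with probability $\delta$. Augmentation lowers the variance of each pseudo-outcome by $(1-\delta)\rho^2$, but it raises their covariance by $(1-\delta)^2\rho^3$. With two peptides the balance is favorable. With $m$ peptides there are $m$ gains and $m(m-1)$ cross terms.

In this paper, we ask whether augmentation that helps every peptide must also help the protein. There are three main findings.

1. Best linear imputation never harms any weighted sum, in any dimension (Theorem 2.3).
2. The conditional mean, although it is the better predictor, can do harm. We find exactly when this is possible and the sharp asymptotic size of the worst case (Theorems 4.1 and 4.2).
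3. For some distributions the conflict holds for all imputers. Removing a fraction $g$ of the peptide-level prediction error forces a protein-level inflation of order $g^2\sqrt m$ (Theorem 5.1).

**Other related works.** The efficient estimator under nonmonotone missingness (Robins, Rotnitzky and Zhao, 1994) is optimal for every weighted sum, but it requires inverting an operator that couples all missing patterns. Berrett (2024) and Xu, Testa, Lei and Roeder (2025) give approximations. Both rely on complete cases, which are exponentially rare when many peptides go missing independently. Safeguard tuning (Angelopoulos, Duchi and Zrnic, 2023; Xu et al., 2025) protects one chosen variance criterion. Theorem 2.3 needs neither complete cases nor tuning, and it holds for all weights at once. Du et al. (2024) study many doubly robust estimates jointly, in a setting where the outcomes share one treatment indicator.

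The closest mathematical work concerns leave-one-out adjustment in experiments and surveys (Wu and Gagnon-Bartsch, 2018; Sanguiao Sande and Zhang, 2020), with units in the place of peptides. Wu and Gagnon-Bartsch identify the cross terms studied here and argue that they are usually negligible. They bound them in terms of the degree of the imputer as a polynomial in the indicators, and they give a parity example in which they are large. Our imputers generally have full degree in the indicators, even when they are linear in the abundances, so that bound allows an inflation of order $m$.

Our upper bound in Section 4 uses two known ideas. The slope of a leave-one-out erasure curve is a total influence (Kudekar et al., 2017), and majority maximizes total influence among monotone functions (O'Donnell, 2014). Majority also causes a $\sqrt n$ loss in leave-one-out cross-validation (Nachum, Urbanke and Weinberger, 2026). There the learning rule is chosen freely. Here it must be a true conditional mean, which we arrange by additive secret sharing (Benaloh and Leichter, 1990). To our knowledge, the three findings above are new.

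Section 2 sets up the joint problem and treats linear imputation. Section 3 describes a testing procedure for proteins. Section 4 analyzes the conditional mean, and Section 5 treats arbitrary imputers. Section 6 discusses limitations. All proofs are in Appendix A.

## 2. Method

### 2.1. Background

Consider $n$ independent copies of $(W,Y,C)$, where $W\in\mathbb R^q$ and
$$Y_j=W^T\beta_j+\epsilon_j,\qquad j\in[p].$$
Peptide $j$ is observed when $C_j=1$. Let $S=\{j:C_j=1\}$, and let $U^j=(S\setminus j,\,Y_{S\setminus j})$ be the auxiliary data for peptide $j$. Write $\delta_j=\mathbb P(C_j=1\mid W)$.

An *imputer* is a vector $h$ of square-integrable functions $h_j(W,U^j)$. Its pseudo-outcomes are
$$\tilde Y_j=h_j+\frac{C_j}{\delta_j}(Y_j-h_j)=Y_j+\xi_j(Y_j-h_j),\qquad \xi_j=\frac{C_j}{\delta_j}-1 .$$
The estimators $\hat\beta_W$ and $\hat\beta_{UW}$ regress $\tilde Y_j$ on $W$, using the respective imputers
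$$\mu_j=\mathbb E[Y_j\mid W],\qquad \nu_j=\mathbb E[Y_j\mid W,U^j].$$

We represent a protein or pathway by a nonzero weight vector $a\in\mathbb R^p$ with support $A$, and write $m=|A|$. The target is $\beta_a=\sum_ja_j\beta_j$. Its estimator $\hat\beta_a(h)$ is the least squares coefficient of $\sum_ja_j\tilde Y_j$ on $W$, with fitted functions $\hat h,\hat\delta$ in place of $h,\delta$.

### 2.2. A linearly augmented estimator

Let $\Sigma=\mathrm{Cov}(\epsilon\mid W)$. The *best linear imputer* is
$$h^L_j=\mu_j+\Sigma_{j,T}\Sigma_{T,T}^{-1}\epsilon_T,\qquad T=S\setminus j .$$
It equals $\nu_j$ when $\epsilon$ is Gaussian given $W$.

*Notation.* Put $\sigma_j^2=\Sigma_{jj}$, $\lambda_j=(1-\delta_j)/\delta_j$ and $Q=\mathbb E[WW^T]$. For a function $F$ of the indicators, let $\Delta_kF=F|_{C_k=1}-F|_{C_k=0}$. The covariance added by missingness is the $p\times p$ matrix
$$\Gamma_h=\big(\mathbb E[\xi_j\xi_k(Y_j-h_j)(Y_k-h_k)\mid W]\big)_{j,k}.$$
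We write $\Gamma_W,\Gamma_{UW},\Gamma_L$ for $h=\mu,\nu,h^L$. The symbol $\preccurlyeq$ denotes the positive semidefinite order.

**Assumption 2.1.**

- (a) Given $W$, the variables $C_1,\dots,C_p$ and the vector $Y$ are mutually independent.
- (b) For a constant $\delta_0>0$, we have $\delta_0\le\delta_j<1$.
- (c) $\mathbb E[\epsilon\mid W]=0$, $\mathbb E\|\epsilon\|^2<\infty$, and $\Sigma$ is positive definite.
- (d) $W$ is bounded and $Q$ is invertible.

This assumption is in force throughout. Part (a) implies the independence conditions of Moon et al. for every peptide.

**Proposition 2.2 (Asymptotic normality).** *Fix $p$, and suppose $\mathbb E[Y_j-h_j\mid W]=0$ for all $j$. Let $\hat h,\hat\delta$ be fitted on an independent sample, with*
$$\|\hat h_j-h_j\|_2+\|\hat\delta_j-\delta_j\|_\infty=o_{\mathbb P}(1),\qquad \|\hat h_j-h_j\|_2\,\|\hat\delta_j-\delta_j\|_2=o_{\mathbb P}(n^{-1/2}).$$
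*Then $\sqrt n(\hat\beta_a(h)-\beta_a)\to\mathcal N(0,V_a(h))$ in distribution, where*
$$V_a(h)=Q^{-1}\,\mathbb E\big[(a^T\Sigma a+a^T\Gamma_ha)\,WW^T\big]\,Q^{-1}.$$
*Moreover, for every imputer and all $j\ne k$,*
$$(\Gamma_h)_{jj}=\lambda_j\mathbb E[(Y_j-h_j)^2\mid W],\qquad(\Gamma_h)_{jk}=(1-\delta_j)(1-\delta_k)\,\mathbb E[\Delta_kh_j\,\Delta_jh_k\mid W].\tag{1}$$

This proposition is routine, and (1) is a form of the covariance formula of Wu and Gagnon-Bartsch. It reduces our question to a comparison of the matrices $\Gamma_h$. From now on we condition on $W$ and omit it from the notation.

The comparison of Moon et al. concerns the diagonals of $\Gamma_{UW}$ and $\Gamma_W$. The next theorem compares whole matrices. For a given missing pattern, let $r_j=Y_j-h_j^L$ be the residual, and let $v_j=\mathbb E[r_j^2\mid C]/\sigma_j^2\in(0,1]$ be the unexplained fraction of variance.

**Theorem 2.3 (Linear augmentation never harms).** *For every $a\in\mathbb R^p$,*
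$$a^T(\Gamma_W-\Gamma_L)a=\int_0^1\mathbb E\Big[\Big(\sum_ja_j\xi_jr_j\,\mathbf 1\{v_j\le u\}\Big)^2\Big]\frac{du}{u^2}.\tag{2}$$
*Hence $\Gamma_L\preccurlyeq\Gamma_W$, and $V_a(h^L)\preccurlyeq V_a(\mu)$ for all $a$. The gain (2) is positive if and only if some peptide in $A$ is correlated with another peptide. For Gaussian noise, these conclusions hold for $\hat\beta_{UW}$.*

The cross terms need not be small. The proof shows that they vanish exactly once the $(j,k)$ term is divided by $\max(v_j,v_k)$. The same division restores the diagonal of $\Gamma_W$, and it can only increase the quadratic form.

When the observation rates are not too low, the protein also keeps a definite share of the gains of its peptides.

**Theorem 2.4 (Retained gain).** *For every $a\in\mathbb R^p$,*
$$a^T(\Gamma_W-\Gamma_L)a\ \ge\ \sum_j\frac{3\delta_j-1}{2}\,a_j^2\,(\Gamma_W-\Gamma_L)_{jj}.$$

**Remark 2.5.** The guaranteed share is 25% at $\delta_j=0.5$ and 55% at $\delta_j=0.7$. The example in Section 1, with $\rho\to1$, shows that no share above $\delta$ can be guaranteed.

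**Remark 2.6.** Neither theorem requires $h^L$ to be the true conditional mean. Suppose $\Sigma$ does not depend on $W$. It is then estimable from pairwise complete observations. For fixed $p$, consistent estimates of $\Sigma$ and the $\beta_j$, together with a correct logistic propensity model, meet the conditions of Proposition 2.2.

## 3. Multiple testing procedure for proteins

### 3.1. The inputs and the algorithm

By (1), a cross term arises only when two peptides are each used to impute the other. Peptides outside a protein can therefore be used in any way, for example through a variational autoencoder. Within the protein we use linear imputation.

**Algorithm 1.** The inputs are the observed abundances, the covariates and a list of proteins. Nuisance functions are fitted on a separate fold. For each protein $(A,a)$:

1. Mask all peptides in $A$, and predict them from $W$ and the observed peptides outside $A$. Call the predictions $f_j$.
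2. Put $\epsilon^f=(Y_j-f_j)_{j\in A}$. Obtain a positive definite estimate $\hat\Omega$ of the $m\times m$ matrix $\Omega=\mathbb E[\epsilon^f(\epsilon^f)^T]$.
3. For $j\in A$, set $h_j=f_j+\hat\Omega_{j,T}\hat\Omega_{T,T}^{-1}\epsilon^f_T$, where $T=(S\cap A)\setminus j$.
4. Regress $\sum_ja_j\tilde Y_j$ on $W$, and compute a p-value from the sandwich variance.

The p-values are then passed to a multiple testing rule.

### 3.2. Variance guarantee

**Corollary 3.1.** *Treat $f$ and $\hat\Omega$ as fixed, and suppose $(1-\eta)\Omega\preccurlyeq\hat\Omega\preccurlyeq(1+\eta)\Omega$ with $0\le\eta<1$. Then the imputer of Algorithm 1 satisfies*
$$a^T\Gamma_ha\le\frac{1+\eta}{1-\eta}\sum_{j\in A}a_j^2\lambda_j\,\mathbb E(Y_j-f_j)^2 .$$

The sum equals $a^T\Gamma_Wa$ when $f=\mu$. Thus the protein receives the whole gain from the outside peptides, up to a factor that does not depend on $m$ or $p$. The centering condition of Proposition 2.2 holds when each $f_j$ has conditional mean $\mu_j$.

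## 4. The safety of the conditional mean depends on protein size

We now return to $\hat\beta_{UW}$ and allow any distribution. Define the *inflation* of an imputer by
$$I_a(h)=\frac{a^T\Gamma_ha}{a^T\Gamma_Wa}.$$
Augmentation does harm when $I_a(h)>1$.

**Theorem 4.1 (Exact threshold).** *Fix the propensity scores and the weights. Then $I_a(\nu)\le1$ for every distribution of $Y$ if and only if*
$$\sum_{j\in A}\frac{1-\delta_j}{2-\delta_j}\le1 .$$
*For a common rate $\delta$, the condition is $(m-1)(1-\delta)\le1$.*

At a common rate, each peptide may thus expect at most one missing companion in its protein. This allows three peptides at $\delta=0.5$, four at $\delta=0.7$ and eleven at $\delta=0.9$.

Let $\kappa_m(\delta)$ be the supremum of $I_a(\nu)$ over all $p$, all distributions, and all weights supported on $m$ peptides with common rate $\delta$.

**Theorem 4.2 (Worst-case inflation).** *Let $K\sim\mathrm{Bin}(m-1,\delta)$. Then*
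$$\kappa_m(\delta)\le1+\mathbb E(K-\mathbb EK-1)_+ .$$
*For fixed $\delta\in(0,1)$ and $m\to\infty$,*
$$\kappa_m(\delta)=(1+o(1))\sqrt{\frac{m\,\delta(1-\delta)}{2\pi}} .$$
*This asymptotic value is attained with $p=m$, equal weights, and $\Sigma$ arbitrarily close to the identity.*

For small proteins the possible harm is modest. For example, $\kappa_{10}(1/2)<1.24$. For large sets it is unbounded.

In the extremal examples we may take the noise independent of $W$ and the propensities constant. The total variance $V_a(\nu)$ is then arbitrarily close to $\delta+(1-\delta)I_a(\nu)$ times $V_a(\mu)$. Also, $\hat\beta_W$ then has the same influence function as least squares on the observed entries of each peptide. So oracle augmentation can be worse than ignoring the missing entries by a factor of order $\sqrt m$.

**Remark 4.3.** Both theorems remain true if $Y$ is restricted to finite mixtures of spherical Gaussians. To see this, truncate and round each coordinate on nested dyadic grids. The finitely many conditional means converge in $L_2$ by martingale convergence. Then add Gaussian noise with vanishing variance. The rounded values can be recovered with probability tending to one, so the conditional means converge again.

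## 5. Peptide-level accuracy can force protein-level inflation

One might hope that some other accurate imputer avoids the problem. Let $p=m$, with common rate $\delta$, and put $s_m=\sqrt{(m-1)\delta(1-\delta)}$. Define the peptide-level gain of an imputer by
$$g(h)=1-\frac{\sum_j\mathbb E(Y_j-h_j)^2}{\sum_j\sigma_j^2}=1-\frac{\operatorname{tr}\Gamma_h}{\operatorname{tr}\Gamma_W}.$$

**Theorem 5.1 (Trade-off).**

*(a) If $s_m\ge2$, there is a distribution with $g(\nu)\ge1/4$ under which every imputer with $g(h)\ge1/m$ satisfies*
$$I_{\mathbf 1}(h)\ge\tfrac15\,g(h)^2s_m .$$

*(b) For every distribution and every $t\in[0,1]$, the imputer $h=\mu+t(\nu-\mu)$ satisfies $g(h)\ge t\,g(\nu)$ and $I_a(h)\le1+\frac12t^2s_m$ for all $a$.*

Part (b) shows that the order $g^2\sqrt m$ in part (a) is sharp. Part (a) covers any fixed trained network. In particular, small reconstruction error on held-out entries does not certify an imputer for protein-level inference.

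## 6. Discussion

Peptide-level and protein-level efficiency are different goals. The conditional mean is optimal for the first and can be poor for the second. The best linear imputer never loses to $\hat\beta_W$ on either, so one matrix of pseudo-outcomes can safely serve every protein and pathway. Under the conditions of Proposition 2.2, the issue is power rather than validity.

The results have several limits. The distributions in Sections 4 and 5 are artificial, and we have not measured the cross terms in real data. Assumption 2.1(a) excludes shared missingness that the covariates do not explain. The variance inequalities hold in every dimension, but the limit theorem is for fixed $p$. Finally, the best share in Theorem 2.4 lies between $\max\{0,(3\delta-1)/2\}$ and $\delta$, and we have not determined it.

## References

- Angelopoulos, A. N., Duchi, J. C. and Zrnic, T. (2023). PPI++: Efficient prediction-powered inference. arXiv:2311.01453.
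- Benaloh, J. and Leichter, J. (1990). Generalized secret sharing and monotone functions. *Advances in Cryptology, CRYPTO '88*.
- Berrett, T. B. (2024). Efficient estimation with incomplete data via generalised ANOVA decompositions. arXiv:2409.05729.
- Du, J.-H., Zeng, Z., Kennedy, E. H., Wasserman, L. and Roeder, K. (2024). Causal inference for genomic data with multiple heterogeneous outcomes. arXiv:2404.09119.
- Kudekar, S., Kumar, S., Mondelli, M., Pfister, H. D., Şaşoğlu, E. and Urbanke, R. (2017). Reed–Muller codes achieve capacity on erasure channels. *IEEE Trans. Inform. Theory* 63.
- Montanaro, A. (2019). Pretty simple bounds on quantum state discrimination. arXiv preprint.
- Moon, H., Du, J.-H., Lei, J. and Roeder, K. (2024). Augmented doubly robust post-imputation inference for proteomic data. arXiv:2403.15802.
- Nachum, I., Urbanke, R. and Weinberger, T. (2026). Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859.
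- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89.
- Sanguiao Sande, L. and Zhang, L.-C. (2020). Design-unbiased statistical learning in survey sampling. arXiv:2003.11423.
- Wu, E. and Gagnon-Bartsch, J. (2018). The LOOP estimator: Adjusting for covariates in randomized experiments. *Evaluation Review* 42. arXiv:1708.01229.
- Xu, Q., Testa, L., Lei, J. and Roeder, K. (2025). Towards efficient inference under nonmonotone missingness with general imputation. arXiv:2509.24158.

## Appendix A. Proof

Let $F$ be an integrable function of $C$ and of variables independent of $C$. Averaging over $C_j$ gives
$$\mathbb E[\xi_jF]=(1-\delta_j)\,\mathbb E[\Delta_jF].\tag{3}$$

### A.1. Proof of Proposition 2.2

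The residual $Y_j-h_j$ does not involve $C_j$, and $\mathbb E\xi_j^2=\lambda_j$. This gives the diagonal in (1). Applying (3) in $C_j$ and then in $C_k$ gives the other entries.

For the limit theorem we average over $W$ as well. Put $D_j=C_j(1/\hat\delta_j-1/\delta_j)$. The fitted and true pseudo-outcomes differ by
$$\xi_j(h_j-\hat h_j)+D_j(Y_j-h_j)+D_j(h_j-\hat h_j).$$
Condition on the training sample. The first two terms have mean zero given $W$, and their $L_2$ norms are $o_{\mathbb P}(1)$. The third has $L_1$ norm $o_{\mathbb P}(n^{-1/2})$. Since $W$ is bounded, the Chebyshev and Markov inequalities show that each contributes $o_{\mathbb P}(n^{-1/2})$ to $\hat\beta_a(h)$.

The influence function is therefore $Q^{-1}W\{a^T\epsilon+\sum_ja_j\xi_j(Y_j-h_j)\}$. By (3), the two terms in braces are uncorrelated given $W$. The central limit theorem completes the proof. ∎

### A.2. Proof of Theorem 2.3

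Here $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to expectation over $\epsilon$, with the missing pattern fixed. For $j\notin T$, let $e_j(T)$ be the residual of $\epsilon_j$ after projection on the span of $\epsilon_T$. Thus $r_j=e_j(S\setminus j)$. Define
$$H_{jk}=\mathbb E\Big[\frac{\xi_j\xi_k\langle r_j,r_k\rangle}{\max(v_j,v_k)}\Big].$$
We claim that $H=\Gamma_W$. By (1), $\Gamma_W=\mathrm{diag}(\lambda_j\sigma_j^2)$. Since $\|r_j\|^2/v_j=\sigma_j^2$, the diagonals agree.

For $j\ne k$, condition on $T=S\setminus\{j,k\}$. Put
$$x=e_j(T),\quad y=e_k(T),\quad c=\langle x,y\rangle,\quad\rho=\frac{c}{\|x\|\|y\|},\quad v^*=\max\Big(\frac{\|x\|^2}{\sigma_j^2},\frac{\|y\|^2}{\sigma_k^2}\Big).$$
Then
$$e_j(T\cup k)=x-\frac{c}{\|y\|^2}\,y,\qquad e_k(T\cup j)=y-\frac{c}{\|x\|^2}\,x.\tag{4}$$
There are three cases.

- **Both peptides are missing.** Then $r_j=x$, $r_k=y$ and $\xi_j\xi_k=1$. The contribution to $H_{jk}$ is $(1-\delta_j)(1-\delta_k)c/v^*$.
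- **Exactly one is observed.** If it is $j$, then $r_j=x$ and $r_k=e_k(T\cup j)$, which are orthogonal. The other case is symmetric. The contribution is zero.
- **Both are observed.** By (4), $\langle r_j,r_k\rangle=-c(1-\rho^2)$ and $\max(v_j,v_k)=(1-\rho^2)v^*$. Since $\delta_j\lambda_j=1-\delta_j$, the contribution is $-(1-\delta_j)(1-\delta_k)c/v^*$.

The contributions cancel, which proves the claim. Now substitute
$$\frac1{\max(v_j,v_k)}=1+\int_0^1\mathbf 1\{v_j\le u\}\mathbf 1\{v_k\le u\}\frac{du}{u^2}$$
into $a^THa$. The constant term gives $a^T\Gamma_La$, and (2) follows.

If every peptide in $A$ is uncorrelated with all others, then $v_j=1$ on $A$ and (2) vanishes. Otherwise, consider the event $S=[p]$, which has positive probability. On this event $v_j<1$ for some $j\in A$. The residuals $r_k=(\Sigma^{-1}\epsilon)_k/(\Sigma^{-1})_{kk}$ are also linearly independent. Hence the integrand in (2) is positive for $u\in(v_j,1)$. ∎

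### A.3. Proof of Theorem 2.4

By (1) and (4),
$$(\Gamma_L)_{jk}=(1-\delta_j)(1-\delta_k)\,\mathbb E[c\rho^2]=\lambda_j\lambda_k\,\mathbb E[C_jC_k\,c\rho^2].\tag{5}$$
Fix $S$. For $j\in S$, put $\tau_j=\|r_j\|$, $w_j=r_j/\tau_j$ and $z_j=1-v_j$. For distinct $j,k\in S$, (4) gives $\langle w_j,w_k\rangle=-\rho$ and $\tau_j\tau_k=(1-\rho^2)\|x\|\|y\|$. Therefore
$$c\rho^2=-\tau_j\tau_k\sum_{l\ge1}\langle w_j,w_k\rangle^{2l+1}.\tag{6}$$

We bound each power by a tensor argument, in the spirit of guessing and then verifying a quantum state (Montanaro, 2019). Let $P_j$ be the projection on the span of $\{w_k:k\in S\setminus j\}$. The variable $\epsilon_j$ is orthogonal to this span, and $\langle\epsilon_j/\sigma_j,w_j\rangle^2=v_j$. Thus $\|P_jw_j\|^2\le z_j$.

For $k\ne j$, the tensor $w_k^{\otimes l}$ lies in the range of $P_j^{\otimes l}$. So the squared distance from $w_j^{\otimes l}$ to the span of these tensors is at least $1-z_j^l$. Let $u_j$ be the unit vector along the component of $w_j^{\otimes l}$ orthogonal to that span. Let $(u_j')$ be the Gram–Schmidt orthonormalization of $(w_j^{\otimes(l+1)})$. Then
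$$\langle u_j,w_j^{\otimes l}\rangle^2\ge1-z_j^l,\qquad\langle u_j',w_j^{\otimes(l+1)}\rangle^2\ge1-z_j^{l+1}.$$
The vectors $u_j\otimes u_j'$ are orthonormal, and $u_j\otimes u'_j$ is orthogonal to $w_k^{\otimes(2l+1)}$ for $k\ne j$. For any real $\alpha_j$, Bessel's inequality gives
$$\Big\|\sum_{j\in S}\alpha_jw_j^{\otimes(2l+1)}\Big\|^2\ge\sum_{j\in S}\alpha_j^2(1-z_j^l)(1-z_j^{l+1}).$$
Equivalently,
$$-\sum_{j\ne k}\alpha_j\alpha_k\langle w_j,w_k\rangle^{2l+1}\le\sum_j\alpha_j^2\big(z_j^l+z_j^{l+1}-z_j^{2l+1}\big).$$
For $0\le z<1$,
$$\sum_{l\ge1}(z^l+z^{l+1}-z^{2l+1})=\frac z{1-z}\cdot\frac{1+2z}{1+z}\le\frac32\cdot\frac z{1-z}.$$
Take $\alpha_j=a_j\lambda_j\tau_j$, and note that $\tau_j^2z_j/(1-z_j)=\sigma_j^2z_j$. Sum over $l$ and average over $S$. Since $v_j$ does not involve $C_j$, (5) and (6) yield
$$\sum_{j\ne k}a_ja_k(\Gamma_L)_{jk}\le\frac32\sum_ja_j^2\lambda_j^2\delta_j\sigma_j^2\,\mathbb E[1-v_j]=\frac32\sum_j(1-\delta_j)a_j^2(\Gamma_W-\Gamma_L)_{jj}.$$
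Subtracting this from $\sum_ja_j^2(\Gamma_W-\Gamma_L)_{jj}$ proves the theorem. ∎

### A.4. Proof of Corollary 3.1

The vector $\epsilon^f$ is independent of $C_A$. We can write $\sum_ja_j\xi_j(Y_j-h_j)=\ell^T\epsilon^f$, where the vector $\ell$ is random only through $C_A$. Hence
$$a^T\Gamma_ha=\mathbb E[\ell^T\Omega\ell]\le(1-\eta)^{-1}\mathbb E[\ell^T\hat\Omega\ell].$$
The last expectation is $a^T\Gamma_La$ for noise with covariance $\hat\Omega$. By Theorem 2.3, it is at most $\sum_ja_j^2\lambda_j\hat\Omega_{jj}\le(1+\eta)\sum_ja_j^2\lambda_j\Omega_{jj}$. ∎

### A.5. A family of distributions

All the lower bounds use one construction. Fix $3\le d\le m$ and $b\in\mathbb R^m$. Let $X_j$, for $j\in[m]$, and $N_R$, for the $d$-element subsets $R\subset[m]$, be independent standard normal variables. For $j\notin T$, define
$$\tilde\nu_j(T)=\frac{b_j\sum_{R:\,j\in R\subset T\cup j}(b_jX_j+N_R)}{1+b_j^2\binom{|T|}{d-1}}.\tag{7}$$

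**Lemma A.1.** *For each $\zeta>0$ there is a centered random vector $Y\in\mathbb R^m$ such that, for every $j$:*

1. *$\|Y_j-X_j\|_2\le\zeta$;*
2. *$Y_j$ is independent of $(N_R)_R$;*
3. *$\mathbb E[X_j\mid Y_T]=\tilde\nu_j(T)$ whenever $j\notin T$.*

*Proof.* Let $M_R=\sum_{j\in R}b_jX_j+N_R$, and let $\Phi$ be the standard normal distribution function. For each pair $(R,i)$ with $i\in R$, use fresh randomness to draw $d-1$ *shares* in $[0,1)$. Draw them uniformly, subject to their sum being $\Phi(M_R)$ modulo 1. Give one share to each member of $R\setminus i$. The full group of shares determines $M_R$. Any proper subset consists of independent uniform variables, independent of $(X,N)$ and of the other groups.

Let $Z_j$ consist of $X_j$ and all shares given to $j$. Take a Borel injection $\iota$ from its Euclidean range space into $[0,1)$. Let $Y_j$ be the centered version of
$$\zeta\lfloor X_j/\zeta\rfloor+\zeta\,\iota(Z_j).$$
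Then property 1 holds, and $Y_j$ generates the same $\sigma$-field as $Z_j$. Property 2 holds because $j$ has at most one share from each group, and each group has at least two shares.

A set $T$ holds a full group of shares for $M_R$ exactly when $|R\setminus T|\le1$. Up to independent noise, observing $Y_T$ is therefore the same as observing $X_T$ and these $M_R$. This amounts to observing:

- $X_T$, and the $N_R$ with $R\subset T$;
- for each $j\notin T$, the variables $b_jX_j+N_R$ with $j\in R\subset T\cup j$.

These collections are mutually independent. Only the one indexed by $j$ involves $X_j$, and it has $\binom{|T|}{d-1}$ members. The normal posterior mean is (7). ∎

We take $C$ independent of this construction. Any peptides outside $A$ are taken independent of everything else. The lemma gives $\|\mathbb E[Y_j\mid Y_T]-\tilde\nu_j(T)\|_2\le\zeta$. As $\zeta\to0$, it follows that $\Sigma$ tends to the identity, and that $\Gamma_W,\Gamma_{UW}$ tend to the values in (1) computed from $X$ and $\tilde\nu$. It suffices to work with these limits.

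Let $j,k\notin T$ and $|T|=s$. The differences $\Delta_k\tilde\nu_j$ and $\Delta_j\tilde\nu_k$ are linear in $(X,N)$. The only variables they share are the $N_R$ with $\{j,k\}\subset R\subset T\cup\{j,k\}$. Hence
$$\mathbb E\,\tilde\nu_j(T)^2=\frac{b_j^2\binom s{d-1}}{1+b_j^2\binom s{d-1}},\qquad\mathbb E[\Delta_k\tilde\nu_j\,\Delta_j\tilde\nu_k\mid T]=\frac{b_jb_k\binom s{d-2}}{\big(1+b_j^2\binom{s+1}{d-1}\big)\big(1+b_k^2\binom{s+1}{d-1}\big)}.\tag{8}$$

### A.6. Proof of Theorem 4.1

Put $\omega_j=(1-\delta_j)/(2-\delta_j)$, so that $1/\omega_j=1+1/(1-\delta_j)$. Let $\bar\omega=\sum_{j\in A}\omega_j$.

*Sufficiency.* Let $F_j=\mathrm{Var}(\nu_j\mid C)/\sigma_j^2\in[0,1]$. Conditional means have orthogonal increments, so
$$(\Gamma_{UW})_{jj}=\lambda_j\sigma_j^2(1-\mathbb EF_j),\qquad\mathbb E(\Delta_k\nu_j)^2=\sigma_j^2\,\mathbb E[\Delta_kF_j].\tag{9}$$
Since $F_j\ge0$, we have $\mathbb E[\Delta_kF_j]\le\mathbb EF_j/\delta_k$. Put $x_j=|a_j|(1-\delta_j)\sigma_j\sqrt{\mathbb EF_j/\delta_j}$. By (1) and the Cauchy–Schwarz inequality,
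$$a^T(\Gamma_{UW}-\Gamma_W)a\le\sum_{j\ne k}x_jx_k-\sum_j\frac{x_j^2}{1-\delta_j}=\Big(\sum_jx_j\Big)^2-\sum_j\frac{x_j^2}{\omega_j}.$$
By Cauchy–Schwarz again, this is at most $(\bar\omega-1)\sum_jx_j^2/\omega_j$. That is nonpositive when $\bar\omega\le1$.

*Necessity.* Suppose $\bar\omega>1$. Each $\omega_j$ is less than $1/2$, so $m\ge3$. Use Lemma A.1 on $A$, with $d=m$ and $b_j=t\omega_j/(a_j\lambda_j)$. Write $x_j=a_j\lambda_jb_j=t\omega_j$ and $\pi_A=\prod_{j\in A}\delta_j$. By (1) and (8), the limiting value of $a^T(\Gamma_{UW}-\Gamma_W)a$ is
$$\pi_A\Big\{\sum_{j\ne k}x_jx_k-\sum_j\frac{x_j^2}{1-\delta_j}\Big\}+O(t^4)=\pi_A\,t^2\,\bar\omega(\bar\omega-1)+O(t^4).$$
Choose $t>0$ small enough that this is positive, and then choose $\zeta$ small. ∎

### A.7. Proof of Theorem 4.2

*Upper bound.* Let $K_j=\sum_{k\in A\setminus j}C_k$. Use (1), the inequality $2xy\le x^2+y^2$, and then (9) and (3):
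$$\sum_{j\ne k}a_ja_k(\Gamma_{UW})_{jk}\le(1-\delta)^2\sum_ja_j^2\sum_{k\in A\setminus j}\mathbb E(\Delta_k\nu_j)^2=\lambda\sum_ja_j^2\sigma_j^2\,\mathbb E[F_j(K_j-\mathbb EK_j)].\tag{10}$$
Adding the diagonal gives
$$a^T\Gamma_{UW}a\le\lambda\sum_ja_j^2\sigma_j^2\big\{1+\mathbb E[F_j(K_j-\mathbb EK_j-1)]\big\}.$$
The stated bound follows from $0\le F_j\le1$. By the central limit theorem and uniform integrability, it is $(1+o(1))s_m/\sqrt{2\pi}$.

*Lower bound.* Take $a=\mathbf 1$ and $b_j=b$ for all $j$. Put $\gamma_s=b^2\binom s{d-1}$ and $K'\sim\mathrm{Bin}(m-2,\delta)$. Discard the nonnegative diagonal of $\Gamma_{UW}$. By (1) and (8), the limiting inflation is at least
$$s_m^2\sum_s\mathbb P(K'=s)\,\frac{\gamma_{s+1}-\gamma_s}{(1+\gamma_{s+1})^2}.\tag{11}$$
All terms in this sum are nonnegative. For large $m$, take $d=\lceil m^{3/4}\rceil$, and choose $b$ so that $\gamma_{\lfloor\delta m\rfloor}=1$. Uniformly on the window $|s-\delta m|\le m^{1/3}$,
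$$\mathbb P(K'=s)=\frac{1+o(1)}{s_m\sqrt{2\pi}},\qquad\frac{\gamma_s}{\gamma_{s+1}}=1-\frac{d-1}{s+1}=1-\frac{1+o(1)}{\delta m^{1/4}} .$$
Thus $\gamma_s\to0$ at the left end of the window, and $\gamma_s\to\infty$ at the right end. Inside the window,
$$\frac{\gamma_{s+1}-\gamma_s}{(1+\gamma_{s+1})^2}\ge\frac{\gamma_s}{\gamma_{s+1}}\Big(\frac1{1+\gamma_s}-\frac1{1+\gamma_{s+1}}\Big).$$
The differences in parentheses telescope to $1-o(1)$. So (11) is at least $(1-o(1))s_m/\sqrt{2\pi}$. ∎

### A.8. Proof of Theorem 5.1

**Part (a).** Take $d=1+\lfloor s_m/(1-\delta)\rfloor$. Since $s_m\ge2$ and $s_m/(1-\delta)=(m-1)\delta/s_m$, we have $3\le d\le m$. Also,
$$(1-\delta)d\ge s_m,\qquad\lambda(d-1)^2\le m-1.$$
Use Lemma A.1 with $b_j=b$, where $b^2\binom{m-1}{d-1}\delta^{d-1}=1$. For a fixed $j$, write $\gamma=b^2\binom{K_j}{d-1}$ and $\tilde\nu_j=\tilde\nu_j(S\setminus j)$. Then $\mathbb E\gamma=1$.

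*The peptides are predictable.* Let $J,J'$ be independent uniform $(d-1)$-element subsets of a set of size $m-1$. Since $\delta^{-1}=1+\lambda$,
$$\mathbb E\gamma^2=\mathbb E(1+\lambda)^{|J\cap J'|}\le\sum_{i=0}^{d-1}\binom{d-1}{i}\lambda^i\Big(\frac{d-1}{m-1}\Big)^i\le\exp\Big\{\frac{\lambda(d-1)^2}{m-1}\Big\}\le e .$$
By (8) and Cauchy–Schwarz,
$$\mathbb E\tilde\nu_j^2=\mathbb E\frac{\gamma}{1+\gamma}\ge\frac{(\mathbb E\gamma)^2}{\mathbb E[\gamma(1+\gamma)]}\ge\frac1{1+e}>\frac14 .$$
Hence $g(\nu)\ge1/4$ for small $\zeta$.

*Every accurate imputer inflates the sum.* Define the test variable
$$\psi=b\sum_RN_R\prod_{k\in R}C_k,\qquad\text{so that}\qquad\mathbb E\psi^2=b^2\binom md\delta^d=\frac{m\delta}d .$$
By (7), $\Delta_j\psi=(1+\gamma)\tilde\nu_j-\gamma X_j$. Property 3 of Lemma A.1 then gives
$$\mathbb E[\Delta_j\psi\mid U^j]=\tilde\nu_j=\mathbb E[X_j\mid U^j].$$
Since $\Delta_j\psi$ is a function of $(N,C)$, property 2 gives $\mathbb E[Y_j\Delta_j\psi]=0$. By (3), every imputer satisfies
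$$\mathbb E\Big[\psi\sum_j\xi_j(Y_j-h_j)\Big]=(1-\delta)\sum_j\mathbb E[(Y_j-h_j)\Delta_j\psi]=-(1-\delta)\,m\theta,$$
where $\theta=m^{-1}\sum_j\mathbb E[h_jX_j]$. By Cauchy–Schwarz,
$$\mathbf 1^T\Gamma_h\mathbf 1\ge\lambda m\,(1-\delta)d\,\theta^2\ge\lambda m\,s_m\theta^2 .$$

It remains to relate $\theta$ to the gain. We have $2\mathbb E[h_j(Y_j-X_j)]-\mathbb Eh_j^2\le\zeta^2$, and so
$$g(h)\sum_j\sigma_j^2=\sum_j\big(2\mathbb E[h_jY_j]-\mathbb Eh_j^2\big)\le m(2\theta+\zeta^2).$$
Also $1-\zeta\le\sigma_j\le1+\zeta$. If $\zeta$ is small enough in terms of $m$, then every $h$ with $g(h)\ge1/m$ satisfies
$$I_{\mathbf 1}(h)\ge s_m\,\frac{\{g(h)(1-\zeta)^2-\zeta^2\}^2}{4(1+\zeta)^2}\ge\frac15\,g(h)^2s_m .$$

**Part (b).** For this imputer,
$$\mathbb E(Y_j-h_j)^2=\sigma_j^2\{1-(2t-t^2)\mathbb EF_j\}.$$
So $g(h)=(2t-t^2)g(\nu)\ge t\,g(\nu)$, and the diagonal of $\Gamma_h$ is at most that of $\Gamma_W$. By (1), the off-diagonal entries of $\Gamma_h$ are $t^2$ times those of $\Gamma_{UW}$. Now apply (10), using
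$$\mathbb E[F_j(K_j-\mathbb EK_j)]\le\tfrac12\mathbb E|K_j-\mathbb EK_j|\le\tfrac12s_m .$$
This gives $I_a(h)\le1+\frac12t^2s_m$. ∎
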